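# Optimal Rényi Group Privacy for Subsampled Mechanisms from a Single Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that an algorithm has Rényi privacy cost at most $\tau_k$, at one order $\alpha$, for groups of each size $k\le m$. What is its cost for groups of size $m$ after Poisson subsampling at rate $q$? Jiang, Luo, Yang and Xiao gave a general bound that decays linearly in $q$. Under the same hypothesis, for adding or removing records, we prove an explicit bound that is always strictly smaller and decays as $q^{\min\{\alpha,2\}}$. For $1<\alpha\le2$, it is exactly optimal under sparse sampling and within a factor of two otherwise. For larger orders and subadditive budgets, the same holds asymptotically at high privacy, uniformly in $\alpha$, $m$ and $q$. For every order and all nondecreasing budgets, two convex programs determine the optimal guarantee to any relative accuracy. For replacing records, we show that the earlier bound is already optimal.

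## 1 INTRODUCTION

Group privacy limits what a released result reveals about any $m$ records taken together. In iterative algorithms such as DP-SGD, it is convenient to measure this by Rényi divergence, which adds up across iterations [2]. The central task is then to account for one iteration, in which a base algorithm $\mathcal A$ runs on a random subsample.

Jiang et al. [1] treat this task for arbitrary $\mathcal A$. Let $\tau_k$ bound its order-$\alpha$ cost for groups of size $k$, let $\Delta_k=e^{(\alpha-1)\tau_k}-1$, and let $K\sim\mathrm{Bin}(m,q)$. Their main theorem bounds the cost after subsampling by $\frac1{\alpha-1}\log(1+\mathbb E\Delta_K)$. To our knowledge, this is the best published general bound under that hypothesis. Sharper analyses need the noise distribution, or apply only to single records (Section 5).

**Main observation.** A divergence behaves like a power of a distance, and mixing averages the distance. At $\alpha=2$, for example, the triangle inequality in $L^2$ replaces $\mathbb E\Delta_K$ by $(\mathbb E\sqrt{\Delta_K})^2$ in one direction of the divergence. Two difficulties remain. Other orders have no evident norm, and privacy also requires the opposite direction, where the mixture is in the denominator. We resolve the first by tracking the moments of orders $\alpha$ and $2-\alpha$ together, since each controls the curvature of the other. We resolve the second by two comparison arguments.

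**Our contributions.**

1. We strictly improve the bound of [1] for adding or removing records, at every real order and with no extra assumption (Theorem 3.1). As $q\to0$, the gain is a factor of order $1/q$ for $\alpha\ge2$.
2. We prove multiplicative lower bounds (Theorem 3.2), whereas the tightness result of [1] is up to an additive constant. We also show that the replacement half of their theorem cannot be improved as stated.
3. We determine the optimal guarantee by convex programming, including the cases where our explicit bound is loose (Theorem 3.3).

## 2 PRELIMINARIES

### 2.1 Rényi Group Privacy

Datasets are finite sets of records. Two datasets are *$k$-neighboring* if one arises from the other by adding $k$ records (*unbounded*) or by replacing $k$ records (*bounded*). We mean the unbounded notion unless stated otherwise.

Fix a real $\alpha>1$. Identifying distributions with their densities, put
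$$\Delta(P\|Q)=\int P^\alpha Q^{1-\alpha}-1,\qquad D_\alpha(P\|Q)=\frac{\log(1+\Delta(P\|Q))}{\alpha-1}.$$
The quantity $\Delta$ is jointly convex and cannot increase under post-processing, and $D_\alpha$ is convex in its second argument [3].

**Definition 2.1.** An algorithm $\mathcal A$ satisfies $(k,\alpha,\tau)$-*Rényi group privacy* (RGP) if $D_\alpha(\mathcal A(D)\|\mathcal A(D'))\le\tau$ for all $k$-neighboring $D,D'$, in either order.

### 2.2 Subsampled Mechanism

Let $\mathcal M=\mathcal A\circ\mathrm{Subsample}$, where each record is kept independently with probability $q\in(0,1)$. Write $K\sim\mathrm{Bin}(m,q)$ and $p_k=\Pr[K=k]$.

Fix *budgets* $\tau_0=0$ and $\tau_1,\dots,\tau_m\in(0,\infty)$, and put $\Delta_k=e^{(\alpha-1)\tau_k}-1$. We say that $\mathcal A$ *meets the budgets* if it satisfies $(k,\alpha,\tau_k)$-RGP for all $k\le m$.

**Theorem 2.1** ([1, Theorem 3.1]). *If $\mathcal A$ meets the budgets in the unbounded or bounded sense, then $\mathcal M$ satisfies $(m,\alpha,\tau^{\rm old})$-RGP in the same sense, where $\tau^{\rm old}=\frac1{\alpha-1}\log(1+\mathbb E\Delta_K)$.*

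Let $\tau^{\rm opt}$ be the smallest number that can replace $\tau^{\rm old}$ in the unbounded case, and let $\Delta^{\rm opt}=e^{(\alpha-1)\tau^{\rm opt}}-1$.

## 3 MAIN RESULTS

We state the new bound in Section 3.1 and prove it in Section 3.2. Section 3.3 gives lower bounds, and Section 3.4 computes $\tau^{\rm opt}$.

### 3.1 Improved RGP Bound

Put $c=\max\{0,1-2/\alpha\}$ and $\kappa=c/(1+c)$, and define
$$H(x)=\begin{cases}x^{1/\alpha},&1<\alpha\le2,\\[1mm] \displaystyle\int_0^{\sqrt x}(1+\kappa s^2)^{-c/2}\,ds,&\alpha\ge2.\end{cases}$$
This is an increasing, strictly concave bijection of $[0,\infty)$. With $\Psi=H^{-1}$, let
$$\bar\Delta=\Psi\big(\mathbb E\,H(\Delta_K)\big),\qquad \bar\tau=\frac{\log(1+\bar\Delta)}{\alpha-1}.$$
Call the sampling *sparse* if $\bar\tau\le\min_{k\ge1}\tau_k$. This holds for all sufficiently small $q$. For nondecreasing budgets with $H(\Delta_k)\le kH(\Delta_1)$, it holds whenever $mq\le1$.

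**Theorem 3.1.** *Let $\mathcal A$ meet the budgets, and let $D\subset D'$ be $m$-neighboring. Then*
$$\Delta(\mathcal M(D')\|\mathcal M(D))\le\bar\Delta,\qquad \Delta(\mathcal M(D)\|\mathcal M(D'))\le2\bar\Delta,$$
*and the factor $2$ can be removed if the sampling is sparse. The mechanism $\mathcal M$ satisfies $(m,\alpha,\tau^{\rm new})$-RGP, where*
$$\tau^{\rm new}=\begin{cases}\bar\tau&\text{if the sampling is sparse},\\[1mm] \max\Big\{\bar\tau,\ \min\Big\{\dfrac{\log(1+2\bar\Delta)}{\alpha-1},\ \mathbb E\tau_K\Big\}\Big\}&\text{otherwise}.\end{cases}$$
*In all cases, $\tau^{\rm new}<\tau^{\rm old}$ and $\tau^{\rm new}\le2\bar\tau$. If $\alpha>2$, then for every $q$ the mechanism also satisfies*
$$\Big(m,\ \alpha-1,\ \tfrac{1}{\alpha-2}\log(1+c\bar\Delta)\Big)\text{-RGP}.\tag{1}$$

**Remark.** Let $r=\min\{\alpha,2\}$. Since $H(x)$ is an increasing concave function of $x^{1/r}$, Jensen's inequality gives the simpler estimate
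$$\bar\Delta\le\big(\mathbb E\,\Delta_K^{1/r}\big)^r.\tag{2}$$
As $q\to0$ with the other parameters fixed, $(\alpha-1)\tau^{\rm old}\sim mq\Delta_1$, whereas $(\alpha-1)\tau^{\rm new}\sim(mqH(\Delta_1))^r$.

### 3.2 Proof of the Improved Bound

**Reduction to a mixture.** A *chain* is a family of distributions $\mu_0,\dots,\mu_m$ with $\Delta(\mu_j\|\mu_k)\le\Delta_{|j-k|}$ for all $j,k$. Write $\bar\mu=\sum_kp_k\mu_k$. The following reduction uses the permutation coupling of [4].

**Lemma 3.1.** *In Theorem 3.1, $(\mathcal M(D),\mathcal M(D'))=(\mu_0,\bar\mu)$ for some chain. If the budgets are nondecreasing, every chain arises in this way.*

*Proof.* Let $B$ be the subsample of $D$, and let $g_1,\dots,g_m$ be an independent uniform ordering of $G=D'\setminus D$. Take $\mu_k$ to be the law of $\mathcal A(B\cup\{g_1,\dots,g_k\})$. Joint convexity shows that this is a chain. Conversely, given a chain, fix a set $G$ of $m$ records and let $\mathcal A(S)\sim\mu_{|S\cap G|}$. □

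**Two basic facts.** Differentiating $H$ gives, for every $\alpha>1$,
$$\omega(x):=-\frac{H'(x)}{H''(x)}=\frac\alpha{\alpha-1}\Big(1+x-\frac1{1+cx}\Big).$$
The function $\omega$ is concave. For a positive, twice differentiable function $y$,
$$(H\circ y)''\ge0\iff (y')^2\le y''\,\omega(y).\tag{3}$$

Next, define
$$\psi_s(x)=\int_1^x(x-z)z^{s-2}\,dz,$$
which equals $\frac{x^s-1-s(x-1)}{s(s-1)}$ for $s\ne0,1$. The integral shows that $\psi_s(x)$ is convex in $s$ (Simić [9] proves log-convexity). Put
$$f_+=\alpha(\alpha-1)\psi_\alpha,\qquad f_-=\alpha(\alpha-1)\psi_{1-\alpha}.$$
Call $P,Q$ *$b$-close* if $\Delta(P\|Q)$ and $\Delta(Q\|P)$ are both at most $b<\infty$. Then $P$ and $Q$ are mutually absolutely continuous, and for $L=dP/dQ$ the two divergences are $\mathbb E_Qf_+(L)$ and $\mathbb E_Qf_-(L)$. Convexity in $s$ gives
$$\alpha(\alpha-1)\,\mathbb E_Q\psi_s(L)\le b\qquad(1-\alpha\le s\le\alpha).\tag{4}$$

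**A convex functional.** For $L>0$ with $\mathbb EL=1$, let
$$\Theta(L)=\begin{cases}\mathbb EL^\alpha-1,&\alpha\le2,\\ \max\big\{\mathbb EL^\alpha-1,\ (\mathbb EL^{2-\alpha}-1)/c\big\},&\alpha>2.\end{cases}$$
The second entry of the maximum equals $\alpha(\alpha-1)\mathbb E\psi_{2-\alpha}(L)$. By (4), $\Theta(dP/dQ)\le b$ whenever $P,Q$ are $b$-close.

**Lemma 3.2.** *The functional $H\circ\Theta$ is convex on $\{L>0:\mathbb EL=1,\ \Theta(L)<\infty\}$.*

*Proof.* Take $L_0,L_1$ in this set. Let $Z=L_1-L_0$, $L_t=L_0+tZ$, and $M_s(t)=\mathbb EL_t^s$ for $s\in\{\alpha,2-\alpha\}$. We have $L_t^s\le L_0^s+L_1^s$ and $|Z|\le L_t/\min\{t,1-t\}$. By dominated convergence, $M_s$ is continuous on $[0,1]$ and twice differentiable inside.

Since $\mathbb EZ=0$, we have $M_s'=s\,\mathbb E[(L_t^{s-1}-a)Z]$ for any constant $a$. Choose $a=1/M_{2-s}$. When $s(s-1)>0$, Cauchy–Schwarz gives
$$(M_s')^2\le s^2\,\mathbb E[L_t^{s-2}Z^2]\;\mathbb E[(L_t^{s-1}-a)^2L_t^{2-s}]=\frac s{s-1}M_s''\Big(M_s-\frac1{M_{2-s}}\Big).\tag{5}$$

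Fix $t\in(0,1)$ and put $\theta=\Theta(L_t)$. Then $M_\alpha\le1+\theta$ and $M_{2-\alpha}\le1+c\theta$, the latter by Jensen's inequality if $\alpha\le2$. For $y=M_\alpha-1$, (5) yields $(y')^2\le y''\omega(\theta)$. For $\alpha>2$ and $y=(M_{2-\alpha}-1)/c$, it yields
$$(y')^2\le\frac\alpha{\alpha-1}\,y''\Big(1+c\theta-\frac1{1+\theta}\Big)=\frac{1+c\theta}{1+\theta}\,y''\omega(\theta)\le y''\omega(\theta).$$

Choose the function $y$ with $y(t)=\theta$. By (3), $F(u)=H(\Theta(L_u))$ is touched from below at $t$ by a function whose second derivative at $t$ is nonnegative. This function is $H\circ y$, or zero if $\theta=0$.

If the continuous function $F$ were not convex, then $F(u)+\varepsilon u^2$ minus some affine function would have an interior local maximum for some $\varepsilon>0$. The touching function at that point would have second derivative at most $-2\varepsilon$, a contradiction. □

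**The mixture inequalities.** The reverse direction needs two further facts, proved in Appendix A.1.

**Lemma 3.3.** *(a) The functional $\mathcal N(X)=H(\mathbb E\Psi(X))$ is monotone and convex on nonnegative random variables with $\mathbb E\Psi(X)<\infty$.*

*(b) There is a convex function $\ell:(0,\infty)\to[0,\infty)$ with $f_-\le2\Psi(\ell)\le f_++f_-$.*

**Proposition 3.1.** *Let $\bar P=\sum_iw_iP_i$ be a finite mixture, where $P_i$ and $Q$ are $b_i$-close. Put $\bar b=\Psi(\sum_iw_iH(b_i))$. Then:*

*(a) $\Delta(\bar P\|Q)\le\Theta(d\bar P/dQ)\le\bar b$.*

*(b) $\Delta(Q\|\bar P)\le2\bar b$.*

*(c) $\Delta(Q\|\bar P)\le\bar b$ if every nonzero $b_i$ is at least $\bar b$.*

*Proof.* Let $L_i=dP_i/dQ$ and $\bar L=\sum_iw_iL_i$. Part (a) follows from Lemma 3.2 and $\Theta(L_i)\le b_i$. For (b), Lemma 3.3 gives
$$H\big(\tfrac12\mathbb E_Qf_-(\bar L)\big)\le\mathcal N(\ell(\bar L))\le\sum_iw_i\,\mathcal N(\ell(L_i))\le\sum_iw_iH(b_i).$$

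For (c), we first show that $b$-close distributions $P,Q$ satisfy
$$\Delta\big(Q\,\|\,(1-t)Q+tP\big)\le\Psi(tH(b))\qquad(0<t\le1).\tag{6}$$
For $x>0$ write $u=1-t+tx$, so that $u\ge tx$ and $u\ge x^t$. The second derivative of $u^{1-\alpha}$ in $x$ is $\alpha(\alpha-1)t^2u^{-\alpha-1}$.

*Case $\alpha\le2$.* Put $s=\alpha-(2\alpha-1)t\in[1-\alpha,\alpha]$. Then
$$t^2u^{-\alpha-1}=t^2u^{\alpha-2}u^{1-2\alpha}\le t^\alpha x^{s-2}.$$
So $t^\alpha\alpha(\alpha-1)\psi_s(x)-(u^{1-\alpha}-1)$ is convex and vanishes at $x=1$. Jensen's inequality at $x=dP/dQ$, together with (4), bounds the left side of (6) by $t^\alpha b=\Psi(tH(b))$.

*Case $\alpha>2$.* We use an inequality of Steinke [8, Theorem 35], and include a proof. Put $v=1-t+t/x\ge x^{-t}$ and $\lambda=\frac{(2\alpha-1)t}{2(\alpha-2)t+3}\in[0,1]$. By the AM–GM inequality,
$$(1-\lambda)u^{\alpha-2}+\lambda v^{\alpha-2}x^{-3}\ge x^{(\alpha-2)t-\lambda(2(\alpha-2)t+3)}=x^{-(\alpha+1)t}\ge u^{-\alpha-1}.$$
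This says that $(1-\lambda)u^\alpha+\lambda xv^\alpha-u^{1-\alpha}$ is convex in $x$. It vanishes at $x=1$, so Jensen's inequality bounds the left side of (6) by
$$(1-\lambda)\,\Delta\big((1-t)Q+tP\,\|\,Q\big)+\lambda\,\Delta\big((1-t)P+tQ\,\|\,P\big).$$
By (a), both divergences are at most $\Psi(tH(b))$. This proves (6).

Now assume $\bar b>0$, since otherwise $\bar P=Q$. For each $i$ with $b_i>0$, put $t_i=H(\bar b)/H(b_i)\le1$. The numbers $w_i/t_i$ sum to one, and
$$\bar P=\sum_{i:\,b_i>0}\frac{w_i}{t_i}\big((1-t_i)Q+t_iP_i\big).$$
Convexity and (6) give (c). □

*Proof of Theorem 3.1.* Apply Proposition 3.1 to the chain of Lemma 3.1, with $Q=\mu_0$, $P_k=\mu_k$, $w_k=p_k$ and $b_k=\Delta_k$. This gives both divergence bounds and the sparse case. As in [1], convexity in the second argument also gives $D_\alpha(\mu_0\|\bar\mu)\le\mathbb E\tau_K$. Hence $\tau^{\rm new}$ is a valid guarantee.

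Since $\Delta_K$ is not constant, the strict Jensen inequality gives $\bar\tau<\tau^{\rm old}$ and $\mathbb E\tau_K<\tau^{\rm old}$. Thus $\tau^{\rm new}<\tau^{\rm old}$. Also $1+2\bar\Delta\le(1+\bar\Delta)^2$, so $\tau^{\rm new}\le2\bar\tau$.

Finally, let $\alpha>2$ and $\bar L=d\bar\mu/d\mu_0$. The bound $\Theta(\bar L)\le\bar\Delta$ says that $\alpha(\alpha-1)\mathbb E\psi_s(\bar L)\le\bar\Delta$ at $s=2-\alpha$ and $s=\alpha$. By convexity it also holds at $s=\alpha-1$. Therefore $\mathbb E\bar L^{\alpha-1}$ and $\mathbb E\bar L^{2-\alpha}$ are at most $1+c\bar\Delta$, which is (1). □

The proposition also covers groups in which some records are added and others removed.

**Corollary 3.1.** *Suppose that $D_\alpha(\mathcal A(S)\|\mathcal A(S'))\le\tau_{|S\triangle S'|}$ whenever $|S\triangle S'|\le m$. Then $\Delta(\mathcal M(D')\|\mathcal M(D))\le2\bar\Delta$ whenever $|D\triangle D'|=m$.*

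*Proof.* Let $I$ and $J$ count the sampled records of $D'\setminus D$ and $D\setminus D'$. They are independent and $I+J\sim K$. Conditioning on them gives $\mathcal M(D')=\mathbb EP_I$ and $\mathcal M(D)=\mathbb EQ_J$, where $P_i,Q_j$ are $\Delta_{i+j}$-close by joint convexity.

Put $v_i=\mathbb EH(\Delta_{i+J})$. By Proposition 3.1(a,b), $P_i$ and $\mathcal M(D)$ are $2\Psi(v_i)$-close. Applying (a) with reference $\mathcal M(D)$ gives
$$H\big(\Delta(\mathcal M(D')\|\mathcal M(D))\big)\le\mathbb EH(2\Psi(v_I))\le H(2\bar\Delta).$$
The last step is Jensen's inequality: $H(2\Psi(\cdot))$ is concave because $H'(2x)/H'(x)$ is nonincreasing. □

### 3.3 Tightness of the Improved Bound

For the rest of Section 3, the budgets are nondecreasing.

**Theorem 3.2.** *(i) For every $\alpha>1$, $\Delta^{\rm opt}\ge(\mathbb E\Delta_K^{1/\alpha})^\alpha$. Hence, for $1<\alpha\le2$, we have $\bar\tau\le\tau^{\rm opt}\le2\bar\tau$, and $\tau^{\rm opt}=\bar\tau$ under sparse sampling.*

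*(ii) Let $\alpha\ge2$ and $\tau_m\le1$. Let $0=a_0\le\dots\le a_m$ satisfy $a_{j+k}\le a_j+a_k$ and $a_k\le H(\Delta_k)$, and put $\lambda=\mathbb Ea_K/\mathbb EH(\Delta_K)$. Then*
$$\tau^{\rm opt}\ge\lambda^2e^{-28\sqrt{\tau_m}}\,\bar\tau.$$

*(iii) For bounded RGP, no number smaller than $\tau^{\rm old}$ is valid in Theorem 2.1.*

If $H(\Delta_k)$ is subadditive in $k$, then (ii) applies with $\lambda=1$. Under sparse sampling this gives $\tau^{\rm opt}=(1-O(\sqrt{\tau_m}))\bar\tau$, with an absolute implied constant. If instead $\sqrt{\tau_k}$ is subadditive and $\alpha$ is fixed, one can take $\lambda\to1$ as $\tau_m\to0$, since $H(\Delta_k)\sim\sqrt{(\alpha-1)\tau_k}$.

*Proof of (i).* We spend the whole budget on a rare event. For $s_1,\dots,s_m>0$, let
$$\nu_0=\mathrm{Bern}(\varepsilon^\alpha),\qquad\nu_k=\mathrm{Bern}(s_k^{1/\alpha}\varepsilon^{\alpha-1})\quad(k\ge1).$$
As $\varepsilon\to0$, the outcome $0$ contributes $1+o(1)$ to each integral $\int P^\alpha Q^{1-\alpha}$. Evaluating the outcome $1$ gives, for all $j\ge0$ and $k\ge1$,
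$$\Delta(\nu_k\|\nu_0)\to s_k,\qquad\Delta(\nu_j\|\nu_k)\to0,\qquad\Delta(\bar\nu\|\nu_0)\to\Big(\sum_{k\ge1}p_ks_k^{1/\alpha}\Big)^\alpha.\tag{7}$$
With $s_k=\gamma\Delta_k$ and $0<\gamma<1$, this is a chain for small $\varepsilon$. Apply Lemma 3.1, then let $\varepsilon\to0$ and $\gamma\to1$. □

*Proof of (ii).* Let $B_y$ be the distribution on $\{\pm1\}$ with masses $e^{\pm y}/(2\cosh y)$. Define
$$R(d)=\frac{\log\cosh(\alpha d)}\alpha,\qquad\sigma=\sqrt{\frac{\alpha(\alpha-1)}2},\qquad h(\tau)=\frac{H(e^{(\alpha-1)\tau}-1)}\sigma.$$
Appendix A.2 proves the following estimates:
$$e^{-2U}R(|y-z|)\le D_\alpha(B_y\|B_z)\le e^{2U}R(|y-z|)\qquad(y,z\in[0,U]),\tag{8}$$
$$t^2R(d)\le R(td)\le tR(d)\qquad(0\le t\le1),\tag{9}$$
$$e^{-\tau}R^{-1}(\tau)\le h(\tau)\le e^{2\tau}R^{-1}(\tau),\qquad\tau\le R^{-1}(\tau)\le2\sqrt\tau\qquad(0\le\tau\le1).\tag{10}$$

Set $U=R^{-1}(\tau_m)$ and $y_k=e^{-4U}a_k/\sigma$. By (10), $y_k\le e^{-2U}R^{-1}(\tau_k)\le U$. Subadditivity gives $|y_j-y_k|\le y_{|j-k|}$, so $(B_{y_k})_k$ is a chain by (8) and (9).

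Its mixture is $B_y$, where $y\in[0,U]$ and $\tanh y=\mathbb E\tanh y_K$. Since $xe^{-x}\le\tanh x\le x$ for $x\ge0$,
$$y\ge e^{-U}\,\mathbb Ey_K=\lambda e^{-5U}h(\bar\tau)\ge\lambda e^{-6U}R^{-1}(\bar\tau).$$
Now (8) and (9) give $D_\alpha(B_y\|B_0)\ge\lambda^2e^{-14U}\bar\tau$, and $U\le2\sqrt{\tau_m}$. □

*Proof of (iii).* Use the chain from (i) and a set $G$ of $m$ records. Let $\mathcal A(S)$ output $|S|$ together with a draw from $\nu_{|S\cap G|}$. Replacement preserves $|S|$, so $\mathcal A$ meets the bounded budgets. Take $D'=G$ and let $D$ be a disjoint set of $m$ records. Then
$$\Delta(\mathcal M(D')\|\mathcal M(D))=\sum_kp_k\Delta(\nu_k\|\nu_0)\to\gamma\,\mathbb E\Delta_K.$$
Let $\gamma\to1$. □

### 3.4 Computing the Optimal Bound

By Lemma 3.1, $\Delta^{\rm opt}$ is the supremum of a convex function over chains on arbitrary output spaces. To make this tractable, we label each output by its approximate likelihood ratio, which makes the objective linear. The rare events of (7) get separate variables.

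Fix $\eta\in(0,1/2]$ and put
$$\xi=\frac\eta3q^\alpha\min\{1,\Delta_1\},\qquad\zeta=\frac\xi{2\alpha},\qquad T=e^{\tau_m}\zeta^{-\alpha/(\alpha-1)}.$$
For $f\in\{f_+,f_-\}$, let the grid $\mathcal T_f$ consist of $1$, $2T$, and all $t\in[p_0,2T]$ with $f(t)=\xi(1+\eta)^i$ for an integer $i\ge0$. It has $O(\frac\alpha\eta\log\frac T{p_0})$ points.

The variables are probability vectors $x_0,\dots,x_m$ on $\mathcal T_f$ and numbers $d_1,\dots,d_m\ge0$. For $f=f_-$ we fix $d=0$. Writing $\bar x=\sum_kp_kx_k$, consider
$$\begin{aligned}\text{maximize}\quad&\sum_{t\in\mathcal T_f}\Big[f(t)x_0(t)+f'(t)\big(\bar x(t)-tx_0(t)\big)\Big]+\Big(\sum_{k\ge1}p_kd_k^{1/\alpha}\Big)^\alpha\\ \text{subject to}\quad&\Delta(x_j\|x_k)+\mathbf 1_{\{k=0\}}\,d_j\le\Delta_{|j-k|}\qquad(j\ne k).\end{aligned}\tag{11}$$
The constraints are convex. The objective is a linear function plus a concave power mean. Let $V$ be the larger of the two optimal values.

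**Theorem 3.3.** *For every $\alpha>1$ and all nondecreasing budgets,*
$$V\le\Delta^{\rm opt}\le(1+\eta)^5V.$$
*Thus $\frac1{\alpha-1}\log(1+(1+\eta)^5V)$ is a valid RGP guarantee and is at most $(1+\eta)^5\tau^{\rm opt}$.*

*Proof.* **Lower bound.** Let $(x,d)$ be feasible. Tangents lie below a convex function, so the linear part of the objective is at most $\Delta(\bar x\|x_0)$ for $f_+$ and at most $\Delta(x_0\|\bar x)$ for $f_-$. This settles the case $f_-$.

For $f_+$, fix $\gamma\in(0,1)$ and take $\nu$ from (7) with $s_k=(1-\gamma)d_k/\gamma+\Delta_1/2$. Put $\mu_k=(1-\gamma)x_k+\gamma\nu_k$ on the disjoint union of the two output spaces. Each divergence is then the corresponding weighted sum. By (7), $\mu$ is a chain for small $\varepsilon$, and the limit of $\Delta(\bar\mu\|\mu_0)$ is at least $1-\gamma$ times the objective. Hence $V\le\Delta^{\rm opt}$.

**Discretization.** For $u\in[p_0,2T]$,
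$$f(u)\le\xi+(1+\eta)\max_{t\in\mathcal T_f}\big[f(t)+f'(t)(u-t)\big].\tag{12}$$
If $f(u)<\xi$, take $t=1$. Otherwise some grid point $t$ between $1$ and $u$ has $f(t)\ge f(u)/(1+\eta)$, and $f'(t)(u-t)\ge0$. For $f_-$, (12) also holds for $u>2T$, because $f_-'\le\alpha-1\le(1+\eta)f_-'(2T)$.

Take any chain, and note that $\bar L=d\bar\mu/d\mu_0\ge p_0$. Map each output to a maximizer in (12) at $u=\bar L$. This post-processing preserves the constraints, and the linear objective becomes the $\mu_0$-expectation of the maximum. In particular,
$$\Delta(\mu_0\|\bar\mu)\le\xi+(1+\eta)V.\tag{13}$$

**The upper tail.** For the other direction, let $E=\{\bar L>T\}$ and $d_k=\int_E\mu_k^\alpha\mu_0^{1-\alpha}$ for $k\ge1$. The inequalities of Markov and Hölder give, for all $k$,
$$\mu_k(E)\le(e^{\tau_m}/T)^{1-1/\alpha}=\zeta.$$
Let $\mu_k'$ be $\mu_k$ conditioned on $E^c$. Since $(1-\zeta)^{-\alpha}\le1+\xi$, for $j\ne k$ we have
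$$\Delta(\mu_j'\|\mu_k')+\mathbf 1_{\{k=0\}}d_j\le(1+\xi)(1+\Delta_{|j-k|})-1\le(1+\eta)\Delta_{|j-k|}.\tag{14}$$

On $E^c$, we have $\bar\mu\le\bar\mu'$ and $\mu_0\ge(1-\zeta)\mu_0'$. On $E$, we have $\bar L-p_0\ge(1-\zeta)\bar L$, since $1/T\le\zeta$. Using Minkowski's inequality on $E$,
$$1+\Delta(\bar\mu\|\mu_0)\le(1+\xi)\Big[1+\Delta(\bar\mu'\|\mu_0')+\Big(\sum_{k\ge1}p_kd_k^{1/\alpha}\Big)^\alpha\Big].$$

The ratio $d\bar\mu'/d\mu_0'$ lies in $[p_0,2T]$, so we can discretize $\mu'$ by (12). Multiply the resulting vectors and $d$ by $1/(1+\eta)$, and put the missing probability at $t=1$. By (14) and joint convexity, the result is feasible. This rescaling divides the objective by $1+\eta$. Therefore
$$\Delta(\bar\mu\|\mu_0)\le\xi+(1+\xi)\big(\xi+(1+\eta)^2V\big)\le3\xi+(1+\eta)^3V.\tag{15}$$

Theorem 3.2(i) gives $\Delta^{\rm opt}\ge q^\alpha\Delta_1$, so $3\xi\le\eta\Delta^{\rm opt}$. Taking suprema in (13) and (15) yields $(1-\eta)\Delta^{\rm opt}\le(1+\eta)^3V$. Finally, $1/(1-\eta)\le(1+\eta)^2$. The last assertion of the theorem follows from concavity of the logarithm. □

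## 4 APPLICATIONS

Theorem 3.1 takes the same input as Theorem 2.1, so the budgets derived in [1, Section 4] can be used unchanged. We give two examples.

### 4.1 Subsampled Skellam Mechanism

Consider an integer-valued query with $L_1$ and $L_2$ sensitivities $C_1$ and $C_2$, perturbed by Skellam noise of variance $v$ per coordinate. For integer $\alpha\ge2$, the bound of [11] with sensitivities $kC_1$ and $kC_2$ gives
$$\tau_k=\frac{\alpha k^2C_2^2}{2v}+\frac{(2\alpha-1)k^2C_2^2+6kC_1}{4v^2}.$$
As $v\to\infty$ with the other parameters fixed, $H(x)\sim\sqrt x$ near zero gives
$$\bar\tau\sim\frac{\alpha C_2^2}{2v}\,m^2q^2,\qquad\tau^{\rm old}\sim\frac{\alpha C_2^2}{2v}\big(m^2q^2+mq(1-q)\big).$$
If $mq<1$, the sampling is sparse for large $v$, so $\bar\tau$ is the guarantee. For arbitrary $mq$, applying (1) to the budgets of order $\alpha+1$ gives the same asymptotic guarantee at order $\alpha$.

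The required variance thus falls asymptotically by a factor of $1+(1-q)/(mq)$. For $m=16$ and $q=10^{-3}$, this factor is about $63$.

### 4.2 Subsampled Randomized Response

Here $\tau_k=\tau_1$ for all $k\ge1$, so the sampling is always sparse. For $\alpha\ge2$, (2) gives
$$\tau^{\rm new}\le\frac1{\alpha-1}\log\Big(1+\big(1-(1-q)^m\big)^2\Delta_1\Big).$$
Theorem 4.5 of [1] is the same expression without the square. At $\alpha=2$, our bound equals the lower bound in their Appendix D.

## 5 RELATED WORK

The closest work is Jiang et al. [1], whose problem and hypothesis we adopt. Their estimate follows from convexity of $\Delta$. Proposition 3.1 replaces that step.

Ganesh [5] and Schuchardt et al. [4] give tight group accounting for subsampled Gaussian mechanisms, and [4] also covers the Laplace mechanism and randomized response. Those analyses use the noise distribution, and we do not improve on them for those mechanisms. Balle et al. [6] give general amplification bounds from $(\epsilon,\delta)$ information. Our results concern algorithms for which only Rényi group bounds are known.

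For $m=1$ and integer $\alpha$, Zhu and Wang [7] and Steinke [8] obtain quadratic amplification from Rényi bounds at all orders $2,\dots,\alpha$. If only order $\alpha$ is known, one can substitute $\tau_1$ at each lower order. As $q\to0$ and then $\tau_1\to0$, this gives $\frac\alpha2q^2\tau_1$ to leading order, while Theorem 3.1 gives the optimal $q^2\tau_1$.

Several tools have precedents beyond those cited in the proofs. Lemma 3.3(a) is an instance of a convexity criterion of Hardy, Littlewood and Pólya [10]. Two-point distributions are standard extremal examples for Rényi privacy, as in [12]. Piecewise-linear discretization is used for numerical accounting of a given mechanism in [13], whereas (11) optimizes over the mechanism as well.

## 6 CONCLUSION

Under the hypothesis of [1], subsampling amplifies unbounded Rényi group privacy at rate $q^{\min\{\alpha,2\}}$. For nondecreasing budgets, the optimal guarantee is determined to any relative accuracy by (11). Our explicit formula attains it for $\alpha\le2$ under sparse sampling.

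Two questions about explicit formulas remain. We do not know the smallest constant that can replace $2$ when the sampling is not sparse. For $\alpha>2$ with large or strongly superadditive budgets, $\bar\tau$ need not be near the optimum, and we know that optimum only through (11).

## A PROOFS

### A.1 Proof of Lemma 3.3

**Part (a).** Monotonicity is clear. Differentiating the inverse function gives $(\Psi')^2/\Psi''=\omega(\Psi)$. Let $X_0,X_1$ take values in $[1/n,n]$, let $X_t=(1-t)X_0+tX_1$, and put $y(t)=\mathbb E\Psi(X_t)$. Cauchy–Schwarz and concavity of $\omega$ give
$$(y')^2\le y''\,\mathbb E\,\omega(\Psi(X_t))\le y''\omega(y).$$
So $H\circ y$ is convex by (3). The general case follows by clipping to $[1/n,n]$ and dominated convergence.

**Part (b).** We define $\ell$ on each side of $1$, with $\ell(1)=0$. Two nonnegative convex pieces that vanish at $1$ join to form a convex function.

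*Case $\alpha\le2$.* Let $g=f_-$ on $(0,1]$ and $g=f_+$ on $[1,\infty)$, and put $\ell=(g/2)^{1/\alpha}$. The required bounds hold because $f_-\le f_+$ on $[1,\infty)$. By (3), convexity amounts to $(g')^2\le\frac\alpha{\alpha-1}gg''$.

For $x<1$, the function $g''$ is decreasing, so
$$g'(x)^2=2\int_x^1|g'|g''\le2g(x)g''(x),$$
and $2\le\frac{\alpha}{\alpha-1}$. For $x>1$, the bound $x^{2-\alpha}\le1+(2-\alpha)(x-1)$ gives
$$\frac{(g')^2}{g''}=\frac\alpha{\alpha-1}\big(x^\alpha-2x+x^{2-\alpha}\big)\le\frac\alpha{\alpha-1}\,g.$$

*Case $\alpha>2$ and $x\le1$.* Put $z=-(\alpha-1)\log x$, $y=\cosh z-1$ and $\ell=H(y)$. Since $c\le1$ and $\kappa\le1/2$,
$$\frac1{\omega(y)}=\frac1{2y}+\frac{c\kappa}{2(1+\kappa y)}\le\frac{1+y}{y(2+y)}=\frac{\cosh z}{\sinh^2z}.$$
By (3), $\ell$ is convex in $z$. It is also increasing in $z$, and $z$ is convex in $x$, so $\ell$ is convex in $x$. Moreover $2\Psi(\ell)=x^{\alpha-1}+x^{1-\alpha}-2$, and therefore
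$$2\Psi(\ell)-f_-=x^{\alpha-1}-1-(\alpha-1)(x-1)\ge0,$$
$$f_++f_--2\Psi(\ell)=(1-x)(1-x^{\alpha-1})\ge0.$$

*Case $\alpha>2$ and $x\ge1$.* Put $\ell=\frac12\sqrt{\alpha(\alpha-1)}\,(x-1)$. Since $\Psi(u)\ge u^2$ and $f_-''\le\alpha(\alpha-1)$, we have $2\Psi(\ell)\ge f_-$.

For the upper bound, $x^\alpha\ge1+f_+$ gives $f_+''\ge\alpha(\alpha-1)(1+f_+)^c$. Multiplying by $2f_+'$ and integrating,
$$(f_+')^2\ge2\alpha(\alpha-1)f_+\int_0^1(1+vf_+)^c\,dv\ge2\alpha(\alpha-1)f_+\,(1+f_+/e)^c.$$
The last step is Jensen's inequality, since the integrand is convex in $\log v$ and $\int_0^1\log v\,dv=-1$. As $\kappa/2<1/e$,
$$\frac d{dx}H(f_+/2)=\frac{f_+'}{\sqrt{8f_+}\,(1+\kappa f_+/2)^{c/2}}\ge\tfrac12\sqrt{\alpha(\alpha-1)}.$$
Hence $H(f_+/2)\ge\ell$, that is, $2\Psi(\ell)\le f_+$. □

### A.2 Proofs of (8)–(10)

Let $g=\log\cosh$ and $d=y-z$. Direct calculation, followed by the Hermite–Genocchi formula for a second divided difference, gives
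$$D_\alpha(B_y\|B_z)=\frac{g(z+\alpha d)-\alpha g(z+d)+(\alpha-1)g(z)}{\alpha-1}=\alpha d^2\iint g''(z+vd+\alpha wd)\,dv\,dw,$$
where the integral is over $v,w\ge0$ with $v+w\le1$. Taylor's formula gives $R(d)=\alpha d^2\iint g''(\alpha wd)\,dv\,dw$ over the same triangle.

Now $|z+vd|\le U$, and $g''=\operatorname{sech}^2$ satisfies $|(\log g'')'|\le2$. This proves (8). The integral also shows that $R(d)/d^2$ is nonincreasing for $d>0$. Together with convexity of $R$ and $R(0)=0$, this proves (9).

For (10), we have
$$R^{-1}(\tau)=\tau+\tfrac1\alpha\log\big(1+\sqrt{1-e^{-2\alpha\tau}}\big)\in\big[\tau,\ \tau+\sqrt{2\tau/\alpha}\big],$$
which gives the second claim since $\alpha\ge2$ and $\tau\le1$. The derivative of $R^{-1}$ is $(1-e^{-2\alpha\tau})^{-1/2}$. Differentiating $h$ and substituting $\kappa=\frac{\alpha-2}{2(\alpha-1)}$ gives
$$\Big(\frac{h'(\tau)}{(R^{-1})'(\tau)}\Big)^2=\frac{\int_0^\tau e^{-2\alpha s}\,ds}{\int_0^\tau e^{-2(\alpha-1)s}\,ds}\cdot\Big(1+\kappa\big(e^{(\alpha-1)\tau}-1\big)\Big)^{2/\alpha}\cdot\Big(1-\frac{\tanh((\alpha-1)\tau/2)}{\alpha-1}\Big)^{-1}.$$
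For $0<\tau\le1$, the three factors lie in $[e^{-2\tau},1]$, $[1,e^{2\tau}]$ and $[1,(1-\tau/2)^{-1}]\subseteq[1,e^\tau]$, respectively. The ratio of derivatives therefore lies in $[e^{-\tau},e^{2\tau}]$. Integrating from zero proves the first claim. □
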